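# Minimum Resource and Monotone Reliability in Decision-Based Identification With Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decision-based identification, a system receives the smallest data size at which its decision meets a reliability requirement. This paper asks whether every larger data size meets the requirement as well. We consider threshold decisions based on the sample mean, under i.i.d. mean-zero noise with a log-concave density that need not be symmetric. It is shown that once the error probability is at most $0.16$, further data never increase it. This constant cannot be raised to $0.285$. Its best value is left open, but the critical level for the step from $N$ to $N+1$ observations is shown to be $1/2-2/(3\sqrt{2\pi N})+O(1/N)$. Among all such noises with a given Cramér rate $I$ at the threshold, the exponential law and its mirror image have the smallest and the largest error probability at every data size. Consequently, for error bounds up to $0.158$, the Gaussian formula for the minimum resource, written in terms of $I$, is correct to within $1+(2I)^{-1/2}$ observations.**

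***Index Terms*—Decision, log-concave noise, peakedness, resource allocation, system identification.**

## I. Introduction

Identification consumes data, and a decision determines how much data is enough. Guo, Mu, Wang, Yin, and Xu [1] made this principle precise. They defined the minimum resource $N^*$ as the smallest data size for which an estimate falls in a decision set with probability at least $1-\alpha$. For Gaussian noise, they computed $N^*$ and gave algorithms that learn it.

A single number can serve as a resource requirement only if all larger data sizes are also reliable. This property is used when $N^*$ is rounded up, when a population receives the resource of its most demanding member, and when several parameters share one data size. For Gaussian noise it is evident. For skewed noise it can fail: under exponential noise, one observation may meet a requirement that two or three observations violate. The normal approximation suggested in [1, Remark 2] does not decide the matter, since its error can be much larger than the effect of one observation. The main question of this paper is: Is there a reliability level, independent of the noise law, beyond which more data cannot hurt?

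For symmetric noise the answer is classical. Proschan [2] proved that averages of symmetric log-concave variables become more peaked as their weights become more equal. Extensions under symmetry assumptions are given in [3]–[5]. Without symmetry, weighted sums of gamma variables have been analyzed in detail [6], [7]. Comparison with the exponential law [8], [9] relates one observation to two, and hence $N$ to $2N$, but it does not relate $N$ to $N+1$. Large deviation asymptotics [10] give monotonicity from a data size that depends on the law and the threshold. Finite-sample bounds in terms of the Cramér rate are known for particular exponential families [11] and for a single log-concave variable [12]. Recent tail bounds for a single log-concave variable in terms of its moments appear in [13], [14]. To our knowledge, no universal level has been established for asymmetric log-concave noise.

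This paper establishes such a level for i.i.d. log-concave noise and decisions based on the sample mean. Three results are obtained.

1) At a given Cramér rate $I$, the error probability lies between two gamma probabilities. Both bounds are attained for every $N$ and $I$.
2) The error probability decreases strictly from $N\ge 3/(2\sqrt{2I})$ on. For small $I$, this initial period has the order of $\sqrt{N^*}$.
3) The error probability cannot increase once it is at most $0.16$. The critical level for the step from $N$ to $N+1$ tends to $1/2$, and we find its first correction exactly.

The best universal level is not determined. It lies between $0.16$ and $0.2847$, and only the data sizes $2\le N\le9$ remain undecided. We also show that Proschan's comparison of unequal weights fails without symmetry at arbitrarily small error probabilities. Our argument therefore has to use equal weights, and it does so through two identities for a random walk conditioned on its endpoint.

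Section II formulates the problem. Section III treats scalar parameters, including an adaptive algorithm and counterexamples. Section IV covers intervals and vector parameters, and Section V states what remains open. Cited results and the proofs of two lemmas are in the Appendix.

## II. Problem Formulation

As in [1], the observations in one time window and the resulting estimate are

$$y_j=\theta^*+d_j,\qquad \widehat\theta_N=\frac1N\sum_{j=1}^Ny_j .$$

The decision set is $(-\infty,C]$, and $\Delta=C-\theta^*>0$. Throughout, the $d_j$ are i.i.d. with mean zero and a log-concave density. Gaussian, uniform, Laplace, logistic, and centered exponential and Gumbel noises are included.

Put $X_j=y_j-C$. The error probability and the minimum resource are

$$p_N=\Pr\{X_1+\dots+X_N>0\},\qquad N^*=\min\{N\in\mathbb N:p_N\le\alpha\}.$$

If $p_1=0$, then every $p_N$ vanishes. We exclude this case, so that $0$ is interior to the support of $X=X_1$.

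Let $f$, $F$, and $\bar F=1-F$ be the density, distribution function, and tail of $X$. The function $M(\lambda)=\mathrm Ee^{\lambda X}$ is finite on an open interval, has slope $-\Delta$ at zero, and tends to infinity at the right end of that interval. Hence there is a unique $R>0$ with $M(R)=1$. The Cramér rate at the threshold is

$$I=-\log\min_{0<\lambda<R}M(\lambda)\in(0,\infty).$$

Let $Q$ be the standard Gaussian tail function, and let $Q(x_0)=\alpha$. For Gaussian noise of variance $\sigma^2$, we have $I=\Delta^2/(2\sigma^2)$. The formula of [1, Theorem 1] then reads $N^*=x_0^2/(2I)$, up to rounding.

Finally, $E,E_1,E_2,\dots$ denote independent exponential variables of mean one, and $G_N=E_1+\dots+E_N$. The two roots of

$$x-1-\log x=I \tag{1}$$

are written $x_-<1<x_+$.

## III. Reliability and Data Size: Scalar Cases

### A. Sharp Bounds on the Minimum Resource

We begin with a known consequence of the crossing criterion for the convex order [15], [16].

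*Lemma 1:* Let $q$ be a density supported on an interval and positive in its interior. Suppose that $\rho$ is log-concave and that $q\rho$ is a density with the same mean as $q$. Then $\int vq\rho\le\int vq$ for every convex $v$ that is integrable under both densities.

*Proof:* Suppose that the two densities differ. The set $\{\rho>1\}$ is an interval. Both its endpoints are interior to the support, since a single sign change of $\rho-1$ would make the means differ. Let $l$ be the affine function that agrees with $v$ at these endpoints. Then $(v-l)(\rho-1)\le0$ and $\int l(\rho-1)q=0$. ■

*Theorem 1:* For every $N\ge1$,

$$\Pr\{G_N>Nx_+\}\le p_N\le\Pr\{G_N<Nx_-\}. \tag{2}$$

The bounds are attained by $X=E-x_+$ and $X=x_--E$, respectively, both of which have rate $I$.

*Proof:* We deform the law into an exponential one and move the threshold so that the rate stays fixed.

*Step 1: The path.* Let $U$ be uniform on $(0,1)$. Put

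$$\xi_0=F^{-1},\qquad \xi_1(u)=-\log(1-u),\qquad \xi_s=(1-s)\xi_0+s\xi_1,\qquad Z_s=\xi_s(U).$$

For $s\in[0,1]$, the function $1/\xi_s'$ is a weighted harmonic mean of positive concave functions, and so is concave. By Lemma 5(b), $Z_s$ has a log-concave density $f_s$. These densities are uniformly bounded.

Since $-\log\bar F$ is convex and increasing, $Z_0$ is a concave increasing function of $Z_1$. The same then holds for $Z_s$. Therefore, for $s<1$,

$$V:=Z_1-Z_0=\frac{Z_1-Z_s}{1-s}=v_s(Z_s)\quad\text{with }v_s\text{ convex}.$$

*Step 2: The threshold.* Consider the entropic value-at-risk [17]

$$t_s=\inf_{\lambda>0}\frac{\log \mathrm Ee^{\lambda Z_s}+I}{\lambda}.$$

It is finite for all real $s$. It is convex in $s$, because the minimized expression is jointly convex in $(s,1/\lambda)$. Hence it is Lipschitz on $[0,1]$.

For $s\in[0,1]$, the relative entropy of the tilt $q_s\propto e^{\lambda x}f_s(x)$ with respect to $f_s$ increases continuously from $0$ to $\infty$ over the admissible $\lambda>0$. Choose $\lambda$ so that it equals $I$. This $\lambda$ attains the infimum, and $t_s$ is the mean of $q_s$. In particular, $t_0=0$ and $t_1=x_+$.

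Let $\widetilde{\mathrm E}_s$ denote expectation under the corresponding tilt of $U$. The entropy inequality gives $t_r\ge\widetilde{\mathrm E}_sZ_r$ for all $r$, with equality at $r=s$. Thus, for almost every $s$,

$$t_s'=\widetilde{\mathrm E}_sV=\int v_sq_s. \tag{3}$$

*Step 3: The derivative.* Let $\Psi(s,z)$ be the probability that a sum of $N$ independent copies of $Z_s$ exceeds $z$. For $N\ge2$,

$$\partial_s\Psi=N\,\mathrm E\big[Vf_s^{*(N-1)}(z-Z_s)\big],\qquad \partial_z\Psi=-f_s^{*N}(z).$$

The first identity holds in the sense of distributions, by differentiating the expectation of a smooth function of the sum. Both right sides are jointly continuous, by Lemma 5(c) and dominated convergence. Hence $\Psi$ is continuously differentiable, and (3) gives

$$\frac d{ds}\Psi(s,Nt_s)=Nf_s^{*N}(Nt_s)\Big(\int v_s\,d\nu_s-\int v_sq_s\Big). \tag{4}$$

Here $\nu_s$ has density proportional to $f_s(x)f_s^{*(N-1)}(Nt_s-x)$. It is the law of one summand given that the sum is $Nt_s$, so its mean is $t_s$. Its density with respect to $q_s$ is log-concave. By Lemma 1, (4) is nonpositive.

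For $N=1$, we have $\Psi(s,z)=1-\xi_s^{-1}(z)$ inside the support. Then (4) holds with $\nu_s$ the point mass at $t_s$, and Jensen's inequality gives the same sign. In both cases,

$$p_N=\Psi(0,0)\ge\Psi(1,Nx_+)=\Pr\{G_N>Nx_+\}.$$

For the upper bound, take $\xi_1(u)=\log u$. Since $\log F$ is concave, $v_s$ is now concave and (4) is nonnegative. The path ends at $t_1=-x_-$. ■

*Corollary 1:* For every $N\ge1$,

$$Q\Big(\sqrt{2NI}+\frac1{2\sqrt N}\Big)\le p_N\le Q\Big(\sqrt{2NI}-\frac1{2\sqrt N}\Big). \tag{5}$$

If $\alpha\le Q(1)=0.1586\ldots$, then

$$\Big|N^*-\frac{x_0^2}{2I}\Big|\le1+\frac1{\sqrt{2I}}. \tag{6}$$

*Proof:* Let $\eta=\operatorname{sign}(u)\sqrt{2(e^u-1-u)}$ and $g(\eta)=du/d\eta=\eta/(e^u-1)$. When $u=\log(G_N/N)$, the variable $\sqrt N\eta$ has density proportional to $e^{-z^2/2}g(z/\sqrt N)$. With $v=|u|$, differentiation gives

$$-(\log g)'(\eta)=\frac{\sinh v-v}{|\eta|(\cosh v-1)}\le\frac{\min\{v/3,1\}}{|\eta|}\le\frac12 .$$

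The last step uses $\eta^2\ge2(v-1+e^{-v})$. This is at least $v^2/2$ for $v\le3/2$, and at least $2(v-1)$ for $v\ge3/2$.

It follows that $\sqrt N\eta$ dominates $\mathcal N(-1/(2\sqrt N),1)$ in likelihood ratio, and hence stochastically. Together with (2), this proves (5).

Put $\gamma=\sqrt{2I}$. If $N\ge x_0^2/\gamma^2+1/\gamma$, then $\gamma\sqrt N-1/(2\sqrt N)\ge x_0$, so $p_N\le\alpha$. Conversely, $p_N\le\alpha$ implies $\gamma\sqrt N+1/(2\sqrt N)\ge x_0\ge1$. Then $1/(4N)\le\gamma^2$, and squaring yields $N\ge x_0^2/\gamma^2-1/\gamma-1$. ■

*Remark 1:* The error bound in (6) does not grow as $\alpha\to0$. However, for small $I$ the ranges in (2) for $N$ and $N+1$ overlap. Monotonicity requires a separate argument.

### B. Monotonicity After an Initial Period

The first step is covered by the classical tangent comparison with the exponential law [8], [9]. Let $L_1=1.2564\ldots$ be the positive root of $e^L=1+2L$.

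*Lemma 2:* If $p_1=e^{-L}$, then $p_2\le(1+2L)e^{-2L}$, with equality for $X=E-L$. In particular, $p_1<e^{-L_1}=0.28466\ldots$ implies $p_2<p_1$.

*Proof:* Write $X_j=T(E_j)$, where $T$ is concave and increasing and $T(L)=0$. Then $X_j\le T'(L)(E_j-L)$, so $p_2\le\Pr\{G_2>2L\}$. ■

For the later steps, define

$$m(b)=\frac{b\int_{-\infty}^0|x|F(x)e^{bx}dx}{\int_{-\infty}^0F(x)e^{bx}dx},\qquad A(z)=2\sinh(z/2)\,e^{-(z/2)\coth(z/2)}$$

for $b,z>0$. The next lemma turns a failure of monotonicity into a condition on a single observation. The one after it converts that condition into a bound on the rate. Both are proved in the Appendix.

*Lemma 3:* If $N\ge2$ and $p_{N+1}\ge p_N$, then $m(R)\le1/(N+1)$.

*Lemma 4:* The function $A$ increases from $0$ to $1$ and satisfies $A(z)\le z/e$. Suppose that $m(R)\le1/(N+1)$, and put $\ell=\log(1+1/N)$. Then, for some $z\in(0,3\ell]$,

$$1-e^{-I}\le A(z)\tanh\frac{z+\ell}4 . \tag{7}$$

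If $N=2$, one may take $z<1.08$.

*Theorem 2:* If $x_+\ge1+3/(2N)$, then $p_{N+1}<p_N$. In particular, this holds for all $N\ge3/(2\sqrt{2I})$. For $N=2$, the condition $x_+\ge1.64$ suffices.

*Proof:* For $N=1$, the hypothesis gives $I>0.58$, and so $x_-<0.3$. By Theorem 1, $p_1<1-e^{-0.3}<0.26$, and Lemma 2 applies.

Let $N\ge2$, and suppose that $p_{N+1}\ge p_N$. Define the increasing function

$$\Gamma(\delta)=\int_0^\delta ue^{-u}du=1-(1+\delta)e^{-\delta}.$$

By (1), $1-e^{-I}=\Gamma(x_+-1)$. Lemmas 3 and 4 give

$$\Gamma(x_+-1)\le(3\ell/e)\tanh\ell .$$

It suffices to show that the right side is less than $\Gamma(3/(2N))$. For $N\le4$, the rounded values are as follows.

| $N$ | $(3\ell/e)\tanh\ell$ | $\Gamma(3/(2N))$ |
|---|---|---|
| 2 | 0.1721 | 0.1734 |
| 3 | 0.0889 | 0.0902 |
| 4 | 0.0541 | 0.0550 |

For $N\ge5$, use $\ell\tanh\ell\le\ell^2\le1/(N(N+1))$. Jensen's inequality gives $\Gamma(\delta)\ge(\delta^2/2)e^{-2\delta/3}$. Hence

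$$\frac{(3\ell/e)\tanh\ell}{\Gamma(3/(2N))}\le\frac8{3e}\cdot\frac{e^{1/N}}{1+1/N}\le\frac8{3e}\cdot\frac{e^{0.2}}{1.2}<0.999 .$$

Thus $x_+<1+3/(2N)$, which proves the first assertion. The second follows from $I\le(x_+-1)^2/2$.

For $N=2$, inequality (7) with $z<1.08$ gives

$$\Gamma(x_+-1)<0.3790\times0.3552<0.1347<\Gamma(0.64)=0.1352\ldots,$$

so that $x_+<1.64$. ■

### C. A Universal Reliability Level

Define the critical level of the $N$th step by

$$\alpha_N=\inf\{p_N:\ p_{N+1}\ge p_N\},$$

where the infimum runs over all noise laws and gaps $\Delta$ admitted in Section II.

*Theorem 3:* We have $\alpha_1=e^{-L_1}=0.28466\ldots$ and $\alpha_2>0.161$. For every $N$,

$$\alpha_N\ge\Pr\{G_N>N+3/2\}. \tag{8}$$

The right side of (8) increases with $N$. It exceeds $0.173$ for $N\ge3$, and it exceeds $\alpha_1$ for $N\ge10$. Consequently, for every $N\ge1$,

$$p_N\le0.16\quad\Longrightarrow\quad p_N>p_{N+1}>p_{N+2}>\cdots. \tag{9}$$

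In particular, if $\alpha\le0.16$, the reliable data sizes are exactly the integers $N\ge N^*$.

*Proof:* The value of $\alpha_1$ follows from Lemma 2. If $p_{N+1}\ge p_N$, then $Nx_+<N+3/2$ by Theorem 2, and Theorem 1 gives (8). For $N=2$, the same argument gives

$$p_2\ge\Pr\{G_2>3.28\}=4.28e^{-3.28}>0.161 .$$

Let $g_{N+1}$ be the density of $G_{N+1}$, and put $a=N+3/2$. Since $g_{N+1}$ decreases on $[N,\infty)$,

$$\Pr\{G_{N+1}>a+1\}-\Pr\{G_N>a\}=g_{N+1}(a)-\int_a^{a+1}g_{N+1}>0 .$$

The right side of (8) equals $0.1735\ldots$ at $N=3$ and $0.288\ldots$ at $N=10$. Hence every $\alpha_N$ exceeds $0.16$, and (9) follows by induction. ■

*Remark 2:* For $X=E-L$ with $1<L<L_1$, we have $p_2>p_1=e^{-L}$. The constant in (9) therefore cannot exceed $\alpha_1$.

### D. Asymptotic Sharpness

*Theorem 4:* As $N\to\infty$,

$$\alpha_N=\frac12-\frac{2}{3\sqrt{2\pi N}}+O\Big(\frac1N\Big).$$

*Proof:* Scale the noise to variance one, and let $\kappa=\mathrm Ed_1^3$. All constants below are independent of the noise law.

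Suppose that $p_{N+1}\ge p_N$. Theorem 2 gives $I<9/(8N^2)$. By Lemma 5(d), $\log\mathrm Ee^{d_1/N}=O(N^{-2})$. Hence $I\ge\Delta/N-O(N^{-2})$, and so $\Delta=O(1/N)$.

Whenever $\Delta=O(1/N)$, we can apply Lemma 6 at the point $\Delta\sqrt n$, for $n\in\{N,N+1\}$, and expand about zero. This gives

$$\sqrt{2\pi}\Big(\frac12-p_n\Big)=\Delta\sqrt n+\frac\kappa{6\sqrt n}+n^{-3/2}\sum_{i=0}^3a_i(n\Delta)^i+O(N^{-2}), \tag{10}$$

where the $a_i$ are bounded and do not depend on $n$. The term containing the sum changes by $O(N^{-5/2})$ from $N$ to $N+1$. Therefore

$$\sqrt{2\pi}\,(p_N-p_{N+1})=\frac{N\Delta-\kappa/6}{2N^{3/2}}+O(N^{-2}). \tag{11}$$

Thus $p_{N+1}\ge p_N$ forces $N\Delta\le\kappa/6+O(N^{-1/2})$. Substituting in (10) and using $\kappa\le2$ proves the lower bound on $\alpha_N$.

For the upper bound, take $d_1=E-1$, for which $\kappa=2$. Let $N\Delta=1/3-K/\sqrt N$. For a large fixed $K$ and all large $N$, (11) is negative, and (10) gives the asserted value. ■

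### E. Adaptive Resource Assignment

Monotonicity allows the recursion of [1] to be used with a known log-concave noise law. Fix $\alpha\le0.16$, and define $r(N)$ by

$$\Pr\{\widehat\theta_N-\theta^*>r(N)\}=\alpha .$$

Interpolate $r$ linearly on $[1,N_{\max}]$. In window $k$, let $\theta_k$ be the mean of $N_k=\lceil n_k\rceil$ new observations. Starting from any $n_1\in[1,N_{\max}]$, update

$$n_{k+1}=\Pi\big(n_k+\tau_k(\theta_k-C+r(n_k))\big),$$

where $\Pi$ is the nearest-point projection onto $[1,N_{\max}]$.

*Theorem 5:* Suppose that $r(N_{\max})<\Delta<r(1)$, $\tau_k>0$, $\sum\tau_k=\infty$, and $\sum\tau_k^2<\infty$. Then $r(n)=\Delta$ has a unique root $n^*$, which satisfies $\lceil n^*\rceil=N^*$, and $n_k\to n^*$ w.p.1. If $n^*$ is not an integer, then w.p.1 $N_k=N^*$ for all large $k$.

*Proof:* By Lemma 5(d), $r(N)>0$. Apply (9) with the gap $r(N)$ to obtain $r(N+1)<r(N)$. The data size $N$ is reliable if and only if $r(N)\le\Delta$, which proves the assertions about the root.

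Let $\mathcal F_k$ be generated by the data preceding window $k$. For some constant $K$,

$$\mathrm E[(n_{k+1}-n^*)^2\mid\mathcal F_k]\le(n_k-n^*)^2-2\tau_k|n_k-n^*|\,|r(n_k)-\Delta|+K\tau_k^2 .$$

By the Robbins–Siegmund theorem [18], w.p.1 the sequence $(n_k-n^*)^2$ converges and the subtracted terms are summable. Since $\sum\tau_k=\infty$, the limit is zero. ■

### F. Examples

*Example 1 (a small error bound is needed):* Let $d_j=E_j-1$ and $\Delta=0.2$. To four decimals,

$$p_1=0.3012,\quad p_2=0.3084,\quad p_3=0.3027,\quad p_4=0.2942 .$$

For $\alpha=0.302$ we have $N^*=1$, but the data sizes $2$ and $3$ are unreliable.

*Example 2 (symmetry and unimodality are not enough):* Let the noise law be $(1-\beta)\mathcal N(0,1)+\beta\mathcal N(0,\Delta^4)$. As $\Delta\to\infty$,

$$p_N\to\tfrac12\big(1-(1-\beta)^N\big).$$

For any $\alpha\in(0,1/2)$, choose $\beta\in(0,1)$ with $\beta<2\alpha<2\beta-\beta^2$. Then $p_1<\alpha<p_2$ for large $\Delta$.

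*Example 3 (Proschan's comparison of weights does not extend):* Let $d_j=1-E_j$, and fix $t\in(0,1)$. Compare the weighted means with weights proportional to $(1,2a,0)$ and $(1,a,a)$. Take $\Delta=1-t/(1+2a)$.

An error occurs when $E_1+W<t$, where $W=2aE_2$ in the first case and $W=aE_2+aE_3$ in the second. Its probability is

$$1-e^{-t}\mathrm Ee^W+\mathrm E(e^{W-t}-1)_+ .$$

For $a\le1/4$, the last term is at most $\mathrm Ee^{(W-t)/(4a)}\le2e^{-t/(4a)}$. The two values of $\mathrm Ee^W$ are $(1-2a)^{-1}$ and $(1-a)^{-2}$. As $a\to0$, the more equal weights therefore have the larger error probability, by $e^{-t}a^2(1+o(1))$. Both probabilities tend to $1-e^{-t}$, which can be arbitrarily small.

## IV. Bounded Intervals and Multivariate Systems

The scalar result covers the other two decision problems of [1].

*Corollary 2:* Let $C_1<\theta^*<C_2$. If $\Pr\{\widehat\theta_N\notin[C_1,C_2]\}\le0.16$, then this probability is nonincreasing from $N$ on.

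*Proof:* It is the sum of two one-sided error probabilities, each at most $0.16$. Each of them either vanishes identically or satisfies (9), since $-d_j$ is also log-concave. ■

Now let $\theta^*\in\mathbb R^n$ with $\theta_i^*<c_i$ for all $i$. Let the $d_j$ be i.i.d. mean-zero vectors with a log-concave density, whose components may be dependent. This includes FIR systems with full-rank periodic inputs and i.i.d. log-concave measurement noise, because the reduction in [1, Section IV] is an invertible linear map. The requirement in [1, (25)] is

$$\Pr\{\widehat\theta_{N,i}\le c_i\}\ge1-\alpha^{(i)},\qquad i=1,\dots,n. \tag{12}$$

*Corollary 3:* Suppose that every $\alpha^{(i)}\le0.16$, and let $N_i^*$ be the minimum resource for the $i$th inequality alone. Then (12) holds if and only if $N\ge\max_iN_i^*$.

*Proof:* Each component of $d_j$ has a log-concave density. By Theorem 3, the $i$th inequality holds exactly for $N\ge N_i^*$. ■

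## V. Conclusion

For sample-mean threshold decisions under i.i.d. log-concave noise, the minimum resource separates reliable from unreliable data sizes whenever $\alpha\le0.16$. Its range at a given Cramér rate is determined exactly by the two exponential laws.

Two questions remain open. We conjecture that $\inf_N\alpha_N=\alpha_1$, and Theorem 3 reduces this to $2\le N\le9$. It is also natural to ask for a level, independent of the dimension, that applies to the joint probability of an arbitrary convex decision set. Our proofs use the order structure of the line and do not address that case.

## Appendix

*Lemma 5 ([19]–[23]):* The following hold for log-concave densities.

(a) Convolutions, marginals, and one-dimensional distribution and tail functions are log-concave. In particular, $F/f$ is nondecreasing and $\bar F/f$ is nonincreasing on the support. An integrable log-concave function on $\mathbb R$ is bounded and decays exponentially.

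(b) A density on an interval is log-concave if and only if $f\circ F^{-1}$ is positive and concave on $(0,1)$.

(c) If log-concave laws on $\mathbb R$ converge weakly to a law with a density, then the densities converge in $L^1$. They also converge locally uniformly away from the endpoints of the limiting support.

(d) A log-concave variable exceeds its mean with probability at least $1/e$. If it has mean zero and variance one, then its density is at most $1$, its tails obey a universal exponential bound, and its third moment is at most $2$.

*Lemma 6 ([24, Ch. VI]):* Uniformly in $x$, and uniformly over log-concave noise laws with mean zero, variance one, and third moment $\kappa$,

$$\Pr\Big\{\sum_{j=1}^nd_j>x\sqrt n\Big\}=Q(x)+\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big(\frac{\kappa(x^2-1)}{6\sqrt n}+\frac{P_2(x)}n+\frac{P_3(x)}{n^{3/2}}\Big)+O(n^{-2}).$$

Here $P_2$ is an odd polynomial and $P_3$ an even one, with uniformly bounded coefficients.

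This is the Edgeworth expansion with Osipov's remainder bound. That bound depends only on the sixth moment and on the supremum of the modulus of the characteristic function outside a neighborhood of zero. By Lemma 5(c) and (d), the class has bounded sixth moments and is compact in $L^1$. The supremum is therefore uniformly less than one.

*Proof of Lemma 3:* Put $\varepsilon=1/(N+1)$ and $w(x)=f^{*N}(-x)$. The function $w$ is log-concave and positive near zero. It is Lipschitz, because $N\ge2$ and $f$ is bounded and of bounded variation. Conditioning on the last observation gives

$$p_{N+1}-p_N=\mathrm E\int_0^Xw(x)\,dx=B_+-B_-,$$

where

$$B_+=\int_0^\infty\bar Fw,\qquad B_-=\int_{-\infty}^0Fw .$$

By hypothesis, $B_-\le B_+$.

*Step 1: Two identities.* By exchangeability and continuity,

$$\mathrm E[Xf^{*N}(s-X)]=\varepsilon s\,f^{*(N+1)}(s)\quad\text{for all }s .$$

Evaluate this identity and its derivative at $s=0$. With $\psi=\varepsilon w+xw'$, we obtain

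$$J:=\int_0^\infty xfw=\int_{-\infty}^0|x|fw,\qquad \int_{\mathbb R}f\psi=0. \tag{A.1}$$

*Step 2: A bound on $B_-$.* Since $(xw)'=(1-\varepsilon)w+\psi$, integration by parts gives

$$J=(1-\varepsilon)B_++\int_0^\infty\bar F\psi=(1-\varepsilon)B_-+\int_{-\infty}^0F\psi. \tag{A.2}$$

Where $w>0$,

$$\frac{\psi}{|x|w}=\frac\varepsilon{|x|}+\operatorname{sign}(x)\frac{w'}w .$$

This decreases as $x$ moves away from zero in either direction. On each half-line, therefore, $\psi$ is positive near zero and changes sign at most once.

By (A.1), the integral of $f\psi$ over at least one half-line is nonnegative. Suppose that it is the positive one. The ratio $\bar F/f$ is nonincreasing. If $\psi$ changes sign at a point $x_1$ inside the support of $f$, then

$$\int_0^\infty\bar F\psi\ge\frac{\bar F(x_1)}{f(x_1)}\int_0^\infty f\psi\ge0 .$$

If it does not, the left side is plainly nonnegative. On the negative half-line, the same argument applies with $F/f$. Hence (A.2) gives $(1-\varepsilon)\min\{B_+,B_-\}\le J$, that is,

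$$(1-\varepsilon)B_-\le J. \tag{A.3}$$

*Step 3: Replacing $w$ by an exponential function.* Let $b_0$ be a supergradient of $\log w$ at zero, so that $w(x)\le w(0)e^{b_0x}$. Put $\widetilde w(x)=w(0)e^{bx}$, and choose $b\ge b_0$ such that

$$\int_{-\infty}^0|x|f\widetilde w=J. \tag{A.4}$$

Such a $b$ exists. The left side is at least $J$ at $b_0$, tends to zero as $b\to\infty$, and is continuous as an extended-valued function by Lemma 5(a).

For $x>0$ we have $w\le\widetilde w$. For $x<0$, concavity of $\log(w/\widetilde w)$ shows that $w-\widetilde w$ is nonpositive to the left of some point and nonnegative to its right. Its integral against $|x|f$ vanishes, and $F/(|x|f)$ is nondecreasing there. It follows that

$$\widetilde B:=\int_{-\infty}^0F\widetilde w\le B_-\le B_+\le\int_0^\infty\bar F\widetilde w .$$

Thus $\mathrm E\int_0^Xe^{bx}dx\ge0$. For $b\le0$, this expectation is at most $\mathrm EX<0$. Hence $b>0$ and $M(b)\ge1$, which means that $b\ge R$.

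Integration by parts in (A.4) gives $J=\widetilde B(1-m(b))$. By (A.3), $J\ge(1-\varepsilon)\widetilde B$. Therefore $m(b)\le\varepsilon$.

Finally, $m(b)$ is the mean of the density proportional to $F(-v/b)e^{-v}$ on $v>0$. Since $f/F$ is nonincreasing and $b\ge R$, the ratio $F(-v/R)/F(-v/b)$ is nonincreasing in $v$. Hence $m(R)\le m(b)\le\varepsilon$. ■

*Proof of Lemma 4:* With $u=z/2$, the derivative of $\log A$ in $u$ is $u/\sinh^2u>0$. The limits of $A$ at $0$ and $\infty$ are $0$ and $1$. The function $\log(\sinh u/u)$ is convex and vanishes at zero, so it is at most $u\coth u-1$. This gives $A(z)\le z/e$.

*Step 1: A matching exponential law.* Put $\varepsilon=1/(N+1)$, and scale $X$ so that $R=1$. This changes neither $I$ nor $m(R)$. For $\lambda>0$,

$$1-M(\lambda)=\lambda\Big(\int_{-\infty}^0Fe^{\lambda x}dx-\int_0^\infty\bar Fe^{\lambda x}dx\Big). \tag{A.5}$$

At $\lambda=1$, the two integrals have a common value in $(0,1)$. Write this value as $A(z)$.

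Put $h=1/(1-e^{-z})$ and $Y=E/h-z$. Then $\mathrm Ee^Y=1$. The two corresponding integrals for $Y$ both equal $e^{-hz}/(h-1)=A(z)$. Hence $D=\bar F-\bar F_Y$ satisfies

$$\int_{-\infty}^0De^xdx=\int_0^\infty De^xdx=0 .$$

We have $D\le0$ on $(-\infty,-z]$, and $\log(\bar F/\bar F_Y)$ is concave on $[-z,\infty)$. So $\{D>0\}$ is an interval. If it misses either half-line, then $D$ vanishes on that half-line. Concavity then forces $D\le0$ everywhere, and so $D\equiv0$.

In all cases, therefore, $D$ is first nonnegative and then nonpositive as $x$ moves away from zero in either direction. Consequently, for $0<\lambda<1$,

$$\int_{-\infty}^0|x|De^xdx\le0,\qquad \int_0^\infty De^{\lambda x}dx\ge0. \tag{A.6}$$

*Step 2: The bound on $z$.* Let $m_Y$ be the function $m$ formed from $Y$. The first inequality in (A.6) says that $m_Y(1)\le m(1)\le\varepsilon$. Put $\rho=(h-1)z=z/(e^z-1)$. Integration by parts gives

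$$1+\frac1N\ge\frac1{1-m_Y(1)}=\frac{\mathrm E[1-e^Y;\,Y<0]}{\mathrm E[\,|Y|e^Y;\,Y<0]}=\frac{\int_0^1(e^{zv}-1)e^{\rho v}dv}{z\int_0^1ve^{\rho v}dv}. \tag{A.7}$$

The last expression is the mean of $(e^{zv}-1)/(zv)$ under the density proportional to $ve^{\rho v}$ on $(0,1)$. That density has mean at least $2/3$, and $(e^{zv}-1)/(zv)\ge e^{zv/2}$. By Jensen's inequality, $1+1/N\ge e^{z/3}$, so $z\le3\ell$.

For $N=2$, this implies $\rho>1/2$. The last expression in (A.7) is increasing in $z$ and in $\rho$, regarded as separate variables. At $z=1.08$ and $\rho=1/2$, it equals

$$\frac{(e^{1.58}-1)/1.58-2(\sqrt e-1)}{1.08\,(4-2\sqrt e)}=1.505\ldots>\frac32 .$$

Hence $z<1.08$.

*Step 3: The bound on $I$.* Let $0<\lambda<1$ and $\bar\lambda=1-\lambda$. The density $F(-u)e^{-u}/A(z)$ on $u>0$ is log-concave, with mean $m(1)\le\varepsilon$. Apply Lemma 1 with the exponential density of the same mean to obtain

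$$\int_{-\infty}^0Fe^{\lambda x}dx\le\frac{A(z)}{1-\bar\lambda\varepsilon}=\frac{A(z)}{\lambda+\bar\lambda e^{-\ell}} .$$

The second inequality in (A.6) gives

$$\int_0^\infty\bar Fe^{\lambda x}dx\ge\frac{e^{-hz}}{h-\lambda}=\frac{A(z)}{\lambda+\bar\lambda e^z}.$$

Substitute these bounds in (A.5), and apply the Cauchy–Schwarz inequality to the denominator:

$$1-M(\lambda)\le\frac{A(z)\,\lambda\bar\lambda\,(e^z-e^{-\ell})}{(\lambda+\bar\lambda e^{-\ell})(\lambda+\bar\lambda e^z)}\le A(z)\frac{e^z-e^{-\ell}}{(e^{z/2}+e^{-\ell/2})^2}=A(z)\tanh\frac{z+\ell}4 .$$

Maximizing over $\lambda$ proves (7). ■
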